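\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\fa{\forall}
\def\ex{\exists}
\def\ra{\rightarrow}
\def\Ra{\Rightarrow}
\def\R{{\cal R}}
\def\E{{\cal E}}
\def\T{{\cal T}}
\def\Pa{{\cal P}}
\def\Sub{\mathit{Sub}}
\def\cf{\vartriangleright}
\def\ncf{\ntriangleright}

\begin{document}
\title{Cut elimination modulo as a decision problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In asymmetric deduction modulo, cut elimination is equivalent to confluence
when the rules rewrite terms, and takes over its role when they also rewrite
atomic propositions. We prove that cut elimination, like confluence, is
decidable for finite ground systems: it is $\Pi^p_2$-complete in classical
logic and PSPACE-complete in intuitionistic logic. We then sort the finite
systems that rewrite only propositions according to the arities of their
symbols and the presence of quantifiers, and we settle decidability for every
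class, in both logics. In particular, when all arities are at most one, cut
elimination is decidable in classical logic, even if the rules contain
quantifiers, and undecidable in intuitionistic logic, even if they do not.
Throughout, cut elimination means that the cut rule is redundant for all
first-order sequents, including those with predicate symbols foreign to the
rules.
\end{abstract}

This note asks for which rewrite systems one can decide whether the cut rule
is redundant in the sequent calculus modulo the system.

Dowek \cite{Dowek} has shown that, in asymmetric deduction modulo a system
rewriting terms, this property is confluence. He has also observed that, once
atomic propositions are rewritten, cut elimination has to replace confluence
as the condition that makes proof search complete. But confluence comes with
decision procedures. In particular, it is decidable for finite ground
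systems, terminating or not \cite{Oyamaguchi,DHLT}, and even in polynomial
time \cite{CGN}.

For cut elimination modulo, we have sufficient conditions
\cite{DowekWerner,Hermant,TVA}, methods that replace a system by another one
having the property \cite{Theory,BurelKirchner}, and the theorem of Burel and
Kirchner that the property is undecidable in general \cite{BurelKirchner}.
Decidable criteria that are both necessary and sufficient exist for calculi of
a different kind, whose rules introduce connectives \cite{AvronLev}. We give
such criteria for deduction modulo, assuming neither termination nor
confluence.

We first prove that cut elimination is decidable for finite ground systems,
with rules on terms and on propositions, and we find its exact complexity in
both logics (theorem \ref{ground}). We then allow variables in the rules. As
confluence is undecidable already for string rewriting, we keep only the rules
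on propositions. Consider the finite systems whose predicate symbols have
arity at most $k$ and whose function symbols have arity at most $l$, constants
having arity $0$. The following table says when cut elimination is decidable
(theorem \ref{main}).
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & \multicolumn{2}{c|}{classical logic}
 & \multicolumn{2}{c}{intuitionistic logic}\\
quantifiers in the rules~ & ~without~ & ~with~ & ~without~ & ~with~\\
\hline
$k=0$ & yes & yes & yes & yes\\
$k=1$, $l=0$ & yes & yes & yes & no\\
$k=1$, $l=1$ & yes & yes & no & no\\
$k\geq 2$, $l=0$ & yes & no & yes & no\\
all other cases & no & no & no & no
\end{tabular}
\end{center}
The negative entries with $l=0$ follow from the argument of
\cite{BurelKirchner}, and the last line from a routine encoding. The substance
of the table lies in the positive entries and in the negative one for
intuitionistic logic without quantifiers when $k=l=1$.

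Our starting point is the three-valued semantics of cut free proofs, due to
Sch\"utte \cite{Schutte} and Girard \cite{Girard}. In these terms, a system
rewriting terms is confluent when each of its partial models can be completed.
Three arguments are then needed.
\begin{itemize}
\item Modulo a finite propositional system, the completion of arbitrary
partial Kripke models reduces to finitely many classical problems.
\item Modulo a finite monadic system, a failure of classical cut elimination
is always witnessed by a finite partial model.
\item In intuitionistic logic, finitely many unary predicates, defined by
recursion without quantifiers, can simulate a counter machine.
\end{itemize}

\section{Asymmetric deduction modulo}

Propositions are those of first-order logic without equality, built with
$\bot$, $\wedge$, $\vee$, $\Ra$, $\fa$ and $\ex$. We write $\neg A$ for
$A\Ra\bot$, $\top$ for $\neg\bot$, and $A\Leftrightarrow B$ for
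$(A\Ra B)\wedge(B\Ra A)$. Atomic propositions, or {\em atoms}, are written
$\alpha,\beta,\ldots$ A predicate symbol of arity $0$ is a {\em letter}.

A {\em term rule} rewrites a term that is not a variable to a term. A {\em
proposition rule} rewrites an atom to a proposition. In both cases, the free
variables of the right-hand side occur in the left-hand side. A {\em system}
$\R$ is a finite set of rules. It is {\em ground} if no variable, free or
bound, occurs in it. We write $\ra^1$ for one step of rewriting, at any
position, and $\ra^*$ for any number of steps. The language is countable. It
contains the symbols of $\R$, infinitely many other predicate symbols of
arities $0$ and $1$, and possibly further symbols of any arity. Our results do
not otherwise depend on it.

The classical {\em asymmetric sequent calculus modulo $\R$} \cite{Dowek} is
obtained from the usual sequent calculus, with weakening, contraction and cut,
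by the following changes.
\begin{itemize}
\item The axiom rule proves $\Gamma,A_1\vdash A_2,\Delta$ whenever $A_1$ and
$A_2$ have a common reduct.
\item In a contraction, the two propositions of the premise are any two
reducts of that of the conclusion. In a cut, the two cut propositions are any
two reducts of one proposition.
\item In the conclusion of a logical rule, the principal proposition may be
replaced by any proposition that reduces to it.
\end{itemize}
The intuitionistic calculus is obtained by the same changes from the
intuitionistic sequent calculus, in which $\Delta$ is a single proposition. We
say that $\R$ {\em has cut elimination}, in one logic or the other, if every
provable sequent has a cut free proof. A statement that does not name the
logic holds for each of them.

We shall use two immediate properties of cut free proofs. First, their
propositions are obtained from those of the conclusion by reducing, taking
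sub-propositions and instantiating bound variables. Second, a sequent keeps a
cut free proof when one of its propositions is replaced by a proposition that
reduces to it. The latter follows by induction on the proof, renaming
eigenvariables if necessary.

\begin{remark}
\label{symmetric}
If $\R$ is confluent, the usual, symmetric, calculus \cite{DHK} proves the
same sequents as the asymmetric one, and the same sequents without cuts.
Indeed, a proposition convertible to $A\wedge B$ then reduces to some
$A'\wedge B'$, with $A'$ convertible to $A$ and $B'$ to $B$, and similarly for
the other rules. By induction, a symmetric proof thus yields an asymmetric
proof of every sequent convertible to its conclusion, with no new cut. All the
systems used in our lower bounds are left-linear and have no overlap, hence
are confluent. So theorems \ref{ground} and \ref{main} also hold for symmetric
deduction modulo confluent systems.
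\end{remark}

\section{Partial models}

This section adapts the semantics of \cite{Schutte,Girard} to the asymmetric
calculus. Semi-valuations have been used in deduction modulo confluent systems
by Hermant \cite{Hermant}, and three-valued Kripke models for general
propositional calculi by Lahav and Avron \cite{LahavAvron}.

We split each predicate symbol $P$ into two symbols $P^-$ and $P^+$, to be
read ``true'' and ``not false''. This defines $\alpha^-$ and $\alpha^+$ for
each atom. We extend both translations to all propositions by letting them
commute with $\bot,\wedge,\vee,\fa,\ex$ and setting
$$(A\Ra B)^-=A^+\Ra B^-\qquad\qquad (A\Ra B)^+=A^-\Ra B^+$$
The theory $\T(\R)$ consists of the universal closures of
$\alpha\Leftrightarrow A$, for all $\alpha\ra^1A$. The theory $\Pa(\R)$
consists of those of $\alpha^-\Ra\alpha^+$, for all $\alpha$, and of
$\alpha^-\Ra A^-$ and $A^+\Ra\alpha^+$, for all $\alpha\ra^1A$.

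\begin{definition}[Partial term model]
A {\em frame} is an ordered set $W$ of worlds, with a monotone family of
non-empty sets of variables $V_w$. The individuals at $w$ are the terms with
variables in $V_w$. In classical logic, $W$ has one element and all terms are
individuals. A {\em valuation} assigns an upward closed set $|\alpha|$ of
worlds to every atom. Kripke's clauses extend it to all propositions.

A {\em term model} is a valuation such that $|\alpha|=|A|$ whenever
$\alpha\ra^1A$. A {\em partial valuation} is a valuation of the split atoms
such that $|\alpha^-|\subseteq|\alpha^+|$. It is a {\em partial term model}
if, whenever $\alpha\ra^1A$,
$$|\alpha^-|\subseteq|A^-|\qquad\mbox{and}\qquad|A^+|\subseteq|\alpha^+|$$
It {\em refutes} $\Gamma\vdash\Delta$ if some world, whose individuals include
the free variables of this sequent, forces all of $\Gamma^-$ and nothing in
$\Delta^+$.
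\end{definition}

An atom $\alpha$ is said to be {\em true} in $|\alpha^-|$, {\em false} outside
$|\alpha^+|$, and {\em undefined} elsewhere. Term models are models of
$\T(\R)$, and partial term models are models of $\Pa(\R)$.

\begin{proposition}
\label{semantics}
A sequent $\Gamma\vdash\Delta$ is provable modulo $\R$ if and only if it is a
consequence of $\T(\R)$. Moreover, the following are equivalent:
\begin{enumerate}
\item it has a cut free proof modulo $\R$,
\item $\Gamma^-\vdash\Delta^+$ is a consequence of $\Pa(\R)$,
\item no partial term model refutes it.
\end{enumerate}
\end{proposition}

\begin{proof}
If $A\ra^*B$, then $\T(\R)$ proves $A\Leftrightarrow B$, so all the rules are
sound for $\T(\R)$. Conversely, the axioms of $\T(\R)$ are provable modulo
$\R$ and can be removed from the hypotheses by cuts.

By induction on $A$, the theory $\Pa(\R)$ proves $A^-\Ra A^+$ and, if
$A\ra^1B$, also $A^-\Ra B^-$ and $B^+\Ra A^+$. Hence each rule other than cut
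preserves (2), and (1) implies (2). Clearly (2) implies (3). It remains to
refute a sequent that has no cut free proof.

{\em Classical logic.} Thanks to contraction, a logical rule can be applied
bottom-up to such a sequent while keeping its principal proposition, and one
of the premises has no cut free proof. Contraction also lets us add, next to
an atom, any of its reducts. We perform all these operations fairly, trying
every term in $\fa$-left and $\ex$-right. In the limit we get two sets
$\Gamma_\infty$ and $\Delta_\infty$ with no atom in common, and
$\bot\notin\Gamma_\infty$. Make the atoms of the first true, those of the
second false, and the others undefined. By induction on $A$, the proposition
$A^-$ holds if $A\in\Gamma_\infty$, and $A^+$ fails if $A\in\Delta_\infty$. As
each set contains the reducts of its atoms, this is a partial term model.

{\em Intuitionistic logic.} Write $\Theta\cf A$ if $A$ has a cut free proof
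from finitely many elements of $\Theta$. A world is a pair $(V,\Theta)$, where
$V$ is a non-empty set of variables with infinite complement, and $\Theta$ is
a set of propositions with free variables in $V$ such that
\begin{itemize}
\item $\Theta$ does not contain $\bot$, and contains the one-step reducts of
its atoms,
\item $\Theta$ contains both components of each of its conjunctions, and one
component of each of its disjunctions,
\item if $(A\Ra B)\in\Theta$ and $\Theta\cf A$, then $B\in\Theta$,
\item $\Theta$ contains all instances over $V$ of each of its universal
propositions, and one instance of each of its existential propositions.
\end{itemize}
Worlds are ordered by inclusion.

Assume that $\Theta\ncf C$ and that the free variables of $\Theta$ and $C$ lie
in a set $V$ with infinite complement. Then $(V,\Theta)$ is included in a
world $(V',\Theta')$ with $\Theta'\ncf C$. To see this, add infinitely many
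variables to $V$, leaving infinitely many out, and meet the requirements one
at a time, returning to each infinitely often and taking unused variables as
witnesses. By contraction and the corresponding left rule, each step can be
made so that $C$ still has no cut free proof.

Let $|\alpha^-|$ be the set of worlds such that $\alpha\in\Theta$, and
$|\alpha^+|$ the set of those such that $\Theta\cf\alpha$. By induction on
$A$, a world forces $A^-$ if $A\in\Theta$, and does not force $A^+$ if
$\Theta\ncf A$. The first claim uses the four requirements. The second uses
the right rules, together with the extension just described for $\Ra$ and
$\fa$. The inclusions that define a partial term model follow, since
$\Theta\cf A$ and $\alpha\ra^1A$ imply $\Theta\cf\alpha$. One more extension
provides a world refuting the given sequent.
\qed
\end{proof}

A partial valuation {\em refines} another one, on the same frame, if its sets
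$|\alpha^-|$ are larger and its sets $|\alpha^+|$ are smaller. By induction,
the same then holds for $|A^-|$ and $|A^+|$, for all $A$. We call this fact
{\em monotonicity}.

\begin{definition}[Completion]
A {\em completion} of a partial term model is a term model on the same frame
such that $|\alpha^-|\subseteq|\alpha|\subseteq|\alpha^+|$ for all $\alpha$.
The system $\R$ is {\em completable} if all its partial term models have a
completion.
\end{definition}

\begin{proposition}
\label{completion}
A completable system has cut elimination. For any system, each partial term
model is refined by a maximal one.
\end{proposition}

\begin{proof}
By monotonicity, a completion satisfies $|A^-|\subseteq|A|\subseteq|A^+|$.
Hence, by proposition \ref{semantics}, a sequent with no cut free proof fails
in a model of $\T(\R)$, and has no proof.

Given a chain of partial term models, take the unions of the sets $|\alpha^-|$
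and the intersections of the sets $|\alpha^+|$. By monotonicity, this is a
partial term model. So Zorn's lemma applies.
\qed
\end{proof}

\begin{example}
\label{confluence}
Assume that the term rules of $\R$ are not confluent. Let $t$ and $u$ be
convertible terms with no common reduct, and let $P$ be foreign to $\R$. Make
the reducts of $P(t)$ true, those of $P(u)$ false, and the other atoms
undefined. This partial term model refutes the provable sequent
$P(t)\vdash P(u)$. Thus, as in \cite{Dowek}, cut elimination implies the
confluence of the term rules.
\end{example}

Most of our lower bounds use a rule that expresses Curry's paradox. The idea
of such a reduction is taken from \cite{Hermant,BurelKirchner}.

\begin{proposition}
\label{curry}
Let $\R_0$ have cut elimination, let $C$ be a closed proposition, and let $y$
be a letter that occurs in neither. Then $\R=\R_0\cup\{y\ra(y\Ra C)\}$ has cut
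elimination if and only if $C$ is provable modulo $\R_0$.
\end{proposition}

\begin{proof}
The proposition $C$ follows from $y\Leftrightarrow(y\Ra C)$, so it is provable
modulo $\R$. A cut free proof of it does not contain $y$, and is a proof
modulo $\R_0$.

Conversely, let $C$ be provable modulo $\R_0$, hence without cuts. Take a
sequent provable modulo $\R$, and replace $y$ by $\top$ in it. The new sequent
is a consequence of $\T(\R_0)$, so it has a cut free proof. In a partial term
model of $\R$, the proposition $C^+$ holds everywhere, hence so do
$(y\Ra C)^+$ and $y^+$. Giving $y$ the value of $\top$ is therefore a
refinement. By monotonicity, a partial term model refuting the first sequent
would refute the new one. So the first has a cut free proof too.
\qed
\end{proof}

\section{Cut elimination modulo propositional systems}

A system is {\em propositional} if its rules contain only letters and
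connectives. Sequents remain arbitrary. The atoms that do not occur in such a
system have no reduct and play no role in completability. So we consider
valuations of the letters of $\R$ only, and speak of {\em partial models}.

\begin{proposition}
\label{classical}
In classical logic, the following are equivalent for a propositional system
$\R$:
\begin{enumerate}
\item $\R$ has cut elimination,
\item the provable quantifier free sequents built on the letters of $\R$ and
one further letter have cut free proofs,
\item $\R$ is completable.
\end{enumerate}
\end{proposition}

\begin{proof}
Only the implication from (2) to (3) is left. Take a partial model with no
completion. Let $\Gamma$ be the set of its true letters and $\Delta$ that of
its false letters. The sequent $\Gamma\vdash\Delta$ holds in all models of
$\T(\R)$, and this partial model refutes it.
\qed
\end{proof}

In intuitionistic logic, first-order sequents oblige us to complete partial
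models on infinite frames, which may have no maximal world. We show that it is
nevertheless enough to complete a single world placed below a model. This
condition is akin to the extension property by which Ghilardi characterizes
projective formulas \cite{Ghilardi}. We express it with a reduct similar to
the one Ferraris uses for answer sets \cite{Ferraris}.

\begin{definition}[Local system]
Let $\Sub$ be the set of sub-propositions of the two sides of the rules of
$\R$. A set $K\subseteq\Sub$ is {\em closed} if it contains every element of
$\Sub$ that is an intuitionistic consequence of $\T(\R)\cup K$. For
$A\in\Sub$, the proposition $A_K$ is obtained by replacing with $\bot$ the
maximal sub-propositions of $A$ that are not in $K$. The {\em local system}
$\R_K$ has a rule $p\ra A_K$ for each rule $p\ra A$ of $\R$ with $p\in K$.
\end{definition}

Notice that, if $K$ is closed and $p\ra A$ is a rule, then $p\in K$ if and
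only if $A\in K$.

\begin{proposition}
\label{cluster}
Consider a partial valuation, a set $K\subseteq\Sub$, and disjoint sets of
worlds $X\neq\emptyset$ and $Y$ such that $Y$ and $X\cup Y$ are upward closed.
Assume that
\begin{itemize}
\item no letter is undefined in $Y$, so that $A^-$ and $A^+$ agree in $Y$,
\item for each $x\in X$, the elements of $\Sub$ that hold in all the worlds of
$Y$ above $x$ are exactly those of $K$,
\item all the worlds of $X$ give the same values to the letters.
\end{itemize}
Let $v$ be the classical partial valuation formed by these values. Then, for
$A\in\Sub$, $x\in X$ and each sign $\varepsilon$, the world $x$ forces
$A^\varepsilon$ if and only if $v$ satisfies $(A_K)^\varepsilon$.
\end{proposition}

\begin{proof}
By induction on $A$. If $A\notin K$, then $A_K=\bot$, and $A^\varepsilon$
fails in a world above $x$, hence at $x$. If $A\in K$, the only case that is
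not immediate is $A=B\Ra C$. The world $x$ forces $A^\varepsilon$ when every
$z\geq x$ that forces $B^{-\varepsilon}$ forces $C^\varepsilon$. For $z\in Y$,
this is so because $A\in K$. For $z\in X$, and in particular for $z=x$, it
means by the induction hypothesis that $v$ satisfies
$(B_K)^{-\varepsilon}\Ra(C_K)^\varepsilon$.
\qed
\end{proof}

\begin{proposition}
\label{intuitionistic}
In intuitionistic logic, the three conditions of proposition \ref{classical}
are equivalent to each other and to
\begin{enumerate}
\item[4.] for every closed set $K$, the local system $\R_K$ is classically
completable.
\end{enumerate}
\end{proposition}

\begin{proof}
We know that (3) implies (1) and that (1) implies (2).

{\em (2) implies (4).} Let $K$ be closed, and let $v$ be a classical partial
model of $\R_K$, on the letters of $K$, that has no completion. Let $r$ be a
new letter, and let $\Gamma$ consist of the propositions
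$$\begin{array}{ll@{\qquad\qquad}ll}
p & \mbox{~for $p$ true in $v$} & p\Ra r & \mbox{~for $p$ false in $v$}\\
r\Ra A & \mbox{~for $A\in K$} & A\Ra r & \mbox{~for $A\in\Sub\setminus K$}
\end{array}$$

The sequent $\Gamma\vdash r$ is provable. Otherwise, by the finite model
property, some finite Kripke model of $\T(\R)\cup\Gamma$ has a world that does
not force $r$. Take a maximal such world $w$. It forces no element of
$\Sub\setminus K$, and the worlds strictly above it force all of $K$. By
induction on $A\in\Sub$, it follows that $w$ forces $A$ if and only if the
classical valuation at $w$ satisfies $A_K$. This valuation is then a model of
$\T(\R_K)$. By the first line of $\Gamma$, it is a completion of $v$, which is
a contradiction.

This sequent has no cut free proof. As $K$ is closed, each
$A\in\Sub\setminus K$ fails in some Kripke model of $\T(\R)\cup K$. Let $Y$ be
the disjoint union of these models, which is empty if $K=\Sub$. Add a world
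$x$ below $Y$, at which the letters of $K$ have their values in $v$ and the
others are false. Proposition \ref{cluster} applies with $X=\{x\}$, and shows
that we have a partial model of $\R$. Make $r$ true in $Y$ and false at $x$.
Then $x$ forces $\Gamma^-$ and does not force $r^+$.

{\em (4) implies (3).} By proposition \ref{completion}, it is enough to show
that no letter is undefined anywhere in a maximal partial model. Let $U$ be
the set of the worlds $w$ such that no letter is undefined at any $z\geq w$.
This set is upward closed and carries a model of $\T(\R)$. For any world $w$,
let $K(w)$ be the set of the elements of $\Sub$ that hold in all the worlds of
$U$ above $w$. This set is closed.

Assume that some world is not in $U$. The pair formed by $K(w)$ and the set of
the split letters forced by $w$ increases with $w$, and takes finitely many
values. Choose $w\notin U$ for which it is maximal among the worlds outside
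$U$, and set
$$K=K(w)\qquad X=\{z\geq w\mid z\notin U\}\qquad Y=\{z\geq w\mid z\in U\}$$
This pair is constant on $X$, so proposition \ref{cluster} applies. It shows
that the letters outside $K$ are false in $X$, and that the values of the
others form a classical partial model of $\R_K$. Let $v'$ be a completion of
it, extended by making the letters outside $K$ false. Then $v'$ satisfies
$p\Leftrightarrow A_K$ for every rule $p\ra A$ of $\R$.

We refine the partial model as follows.
\begin{itemize}
\item If $p$ is true in $v'$, we add $X$ to $|p^-|$. This set remains upward
closed, because $p\in K$ is true in $Y$. It remains included in $|p^+|$,
because $p$ was not false in $X$.
\item If $p$ is false in $v'$, we remove from $|p^+|$ every world that is
below or equal to an element of $X$. This set remains upward closed. It still
contains $|p^-|$, which is upward closed and does not meet $X$.
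\end{itemize}
Nothing changes in $Y$. So proposition \ref{cluster} applies to the new
valuation, with $v'$ in place of $v$. Consider a rule $p\ra A$. If $p$ is true
in $v'$, then $X$ is included in the new $|A^-|$. If $p$ is false in $v'$,
then the new $|A^+|$ does not meet $X$, hence contains no world removed from
$|p^+|$. At the worlds where the value of $p$ has not changed, the required
inclusions persist by monotonicity. We thus have a partial model.

As $w\notin U$, some letter was undefined at a world $z\geq w$, and this world
is in $X$. So the refinement is strict, which contradicts maximality.
\qed
\end{proof}

\begin{proposition}
\label{complexity}
For propositional systems, cut elimination is $\Pi^p_2$-complete in classical
logic and PSPACE-complete in intuitionistic logic.
\end{proposition}

\begin{proof}
Classical completability says that for every partial model there is a
completion. Both notions can be checked in polynomial time, so it is in
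$\Pi^p_2$. For hardness, we reduce the truth of a quantified Boolean formula
$\fa x_1\ldots x_m\,\ex y_1\ldots y_n\,C$, with $n\geq1$ \cite{Stockmeyer}.
Take the rules
$$y_j\ra(y_j\Leftrightarrow C)\qquad(1\leq j\leq n)$$
Their models are those of $C$. In a partial model, if some $y_j$ is true, then
$y_j^+\Ra C^-$ holds. If some $y_j$ is false, then $C^-\Ra y_j^+$ fails. In
both cases $C^-$ holds, and any way of filling the undefined values gives a
completion. On the other hand, every partial valuation that leaves all the
$y_j$ undefined is a partial model. Hence the system is completable exactly
when the formula is true.

Intuitionistic propositional provability is PSPACE-complete \cite{Statman}.
Thus, in polynomial space, we can enumerate the subsets of $\Sub$, recognize
the closed ones, and test their local systems. Hardness follows from
proposition \ref{curry} with $\R_0$ empty.
\qed
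\end{proof}

\begin{remark}
The set $\Sub$ is closed, and its local system is $\R$. So, for propositional
systems, intuitionistic cut elimination implies classical cut elimination. By
proposition \ref{curry}, the rule $y\ra(y\Ra(q\vee\neg q))$ is a
counterexample to the converse.
\end{remark}

\section{Cut elimination modulo ground and function free systems}

Let $\R$ be a ground system, and let $\E$ be the set of its term rules. By
example \ref{confluence}, we may assume that $\E$ is confluent. A {\em class}
is a class of atoms for convertibility by $\E$. Any finitely many atoms of a
class have a common $\E$-reduct. We cannot merely identify the atoms of a
class, because a reduction by $\E$ may destroy for good the possibility of
applying a proposition rule. One additional atom per class is enough to record
this.

Call an atom, or a term, {\em recurrent} if everything convertible to it by
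$\E$ reduces to it by $\E$. Let $B_0$ be the set of the atoms that occur in
the proposition rules. In each class $c$ that meets $B_0$, we choose an atom
$\omega_c$ as follows.
\begin{itemize}
\item If $B_0\cap c$ contains a recurrent atom, $\omega_c$ is such an atom.
\item Otherwise, for each $\alpha\in B_0\cap c$, some $\beta_\alpha\in c$ does
not reduce to $\alpha$ by $\E$. We take for $\omega_c$ a common $\E$-reduct of
all these atoms $\alpha$ and $\beta_\alpha$. It reduces by $\E$ to no element
of $B_0$.
\end{itemize}
Let $B$ consist of $B_0$ and the atoms $\omega_c$. We regard the elements of
$B$ as letters. The propositional system $\R'$ consists of the proposition
rules of $\R$ and of the rules $\alpha\ra\beta$, for distinct
$\alpha,\beta\in B$ such that $\alpha\ra^*_\E\beta$.

\begin{proposition}
\label{reduction}
If $\E$ is confluent, then $\R$ has cut elimination if and only if $\R'$ has.
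\end{proposition}

\begin{proof}
Assume that $\R'$ has cut elimination, hence is completable. Take a partial
term model of $\R$. For every class $c$, set
$$c^-=\bigcup_{\alpha\in c}|\alpha^-|\qquad\qquad
c^+=\bigcap_{\alpha\in c}|\alpha^+|$$
If $\gamma$ is a common $\E$-reduct of $\alpha$ and $\beta$, then
$|\alpha^-|\subseteq|\gamma^-|\subseteq|\gamma^+|\subseteq|\beta^+|$. Hence
$c^-\subseteq c^+$. A recurrent atom of $c$ has the values $c^-$ and $c^+$.
Give these values to the atoms $\omega_c$ that are not in $B_0$ too, and keep
the values of the atoms of $B_0$. This is a partial model of $\R'$. In a
completion of it, all the atoms of $B\cap c$ have the same value as
$\omega_c$, and this value lies between $c^-$ and $c^+$. We give it to every
atom of $c$. To the atoms of a class $c$ that does not meet $B_0$, we give the
value $c^-$. This completes the initial partial term model. So $\R$ has cut
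elimination.

Assume that $\R'$ does not have cut elimination. By propositions
\ref{classical} and \ref{intuitionistic}, some quantifier free sequent, built
on $B$ and a further letter $r$, is provable modulo $\R'$ and refuted by a
partial model of $\R'$. This sequent is provable modulo $\R$. Keep the worlds
and the values of $r$, take all terms as individuals, and give every other
atom $\beta$ the values
$$\bigcup\{|\alpha^-| : \alpha\in B,\ \alpha\ra^*_\E\beta\}
\qquad\mbox{and}\qquad
\bigcap\{|\alpha^+| : \alpha\in B,\ \alpha\ra^*_\E\beta\}$$
The first set is included in the second, because all the atoms $\alpha$
involved reduce to the same $\omega_c$. The values of the atoms of $B$ are
unchanged, so the conditions on proposition rules hold. Those on term rules
hold by construction. This partial term model of $\R$ refutes the sequent.
\qed
\end{proof}

\begin{theorem}
\label{ground}
For finite ground systems of term rules and proposition rules, cut elimination
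is $\Pi^p_2$-complete in classical logic and PSPACE-complete in intuitionistic
logic.
\end{theorem}

\begin{proof}
Confluence, convertibility and reachability are decidable in polynomial time
for finite ground term rewrite systems \cite{CGN,Felgenhauer}. We first test
the confluence of $\E$. By propositions \ref{complexity} and \ref{reduction},
it remains to compute $\R'$, up to the names of its letters, in polynomial
time. An atom $\omega_c$ outside $B_0$ need not be constructed: all the atoms
of $B_0\cap c$ rewrite to it in $\R'$, and it has no rule. So we only have to
recognize the recurrent atoms of $B_0$, that is, those whose arguments are all
recurrent.

Let $h$ and $e$ be new symbols. We claim that a ground term $t$ is recurrent
if and only if $\E_t=\E\cup\{h(t)\ra e\}$ is confluent. If $\E_t$ is confluent
and $u$ is convertible to $t$ by $\E$, then $h(u)$ reduces to the normal term
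$e$, hence $u\ra^*_\E t$. Conversely, let $t$ be recurrent. Let $\nu(s)$ be
obtained from a term $s$ by replacing with $e$ all the subterms $h(u)$ such
that $u$ is convertible to $t$ by $\E$. Such terms $u$ contain neither $h$ nor
$e$. Then $s$ reduces to $\nu(s)$ by $\E_t$, and $\nu$ maps each step of
$\E_t$ to a step of $\E$ or to an equality. So $\E_t$ is confluent because
$\E$ is.
\qed
\end{proof}

Variables cause no difficulty as long as the rules neither build terms nor
quantify.

\begin{proposition}
\label{functionfree}
Cut elimination is decidable for the systems of quantifier free proposition
rules whose only function symbols are constants.
\end{proposition}

\begin{proof}
Let $k$ bound the arities in $\R$. Fix $k$ variables, and consider the
finitely many atoms built from the symbols of $\R$ and these variables. Their
one-step reductions form a propositional system $\R^{(k)}$. We show that $\R$
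has cut elimination if and only if $\R^{(k)}$ has.

A cut free proof modulo $\R$ of a quantifier free sequent built on these atoms
and a further letter is a proof modulo $\R^{(k)}$. So, if $\R$ has cut
elimination, then $\R^{(k)}$ satisfies condition (2) of proposition
\ref{classical}.

Conversely, let $\R^{(k)}$ be completable, and take a maximal partial term
model of $\R$. If we replace the $k$ variables by any $k$ distinct terms other
than the constants of $\R$, we get a set of atoms whose reductions form a copy
of $\R^{(k)}$. Completing the values of these atoms gives a partial term model
of $\R$, by monotonicity. By maximality, none of them was undefined anywhere.
Every atom either belongs to such a copy or has no reduct, and in the latter
case too it is nowhere undefined, by maximality. So $\R$ is completable.
\qed
\end{proof}

\section{Cut elimination modulo monadic systems}

In this section, the logic is classical and $\R$ is {\em monadic}: it consists
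of proposition rules whose symbols all have arity at most $1$. Right-hand
sides may contain arbitrary quantifiers and terms deeper than those of the
left-hand sides. Structures interpret only the symbols of $\R$, unless we say
otherwise. A {\em partial model} is any model of $\Pa(\R)$, whatever its
domain. For these symbols, $\T(\R)$ and $\Pa(\R)$ are equivalent to finite
theories, with one or two axioms for each rule or predicate symbol.

With quantifiers in the rules, an element may have to be duplicated before it
can be completed, as in the proofs of Takahashi \cite{Takahashi} and Prawitz
\cite{Prawitz} for simple type theory.

\begin{definition}[Cover]
A {\em cover} of a partial model $M$ is a model $N$ of $\T(\R)$ with a
surjection $h:N\ra M$ that commutes with the function symbols, constants
included, and such that $P^-(h(n))$ implies $P(n)$ and $P(n)$ implies
$P^+(h(n))$, and similarly for letters.
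\end{definition}

\begin{example}
Take the rule $P(x)\ra(P(x)\Leftrightarrow C)$, where $C$ is
$$\ex z\,Q(z)\Ra
\big(\ex z\,(Q(z)\wedge P(z))\wedge\ex z\,(Q(z)\wedge\neg P(z))\big)$$
The partial term model in which $P$ is everywhere undefined, and $Q$ is true
of one term and false of the others, has no completion. Yet every partial
model has a cover. If $P$ is defined somewhere, then $C^-$ holds and the
values can be filled arbitrarily. Otherwise, take two copies of the domain,
interpret $Q$ as $Q^-$ in both, and make $P$ true in one and false in the
other. By the next proposition, this rule has cut elimination.
\end{example}

Let $F$ be the set of the unary function symbols of $\R$, and let $g$ be an
additional symbol. The set of words $\mathbb{T}=g^*F^*$ becomes an algebra if
we set $f(u)=uf$ and interpret the constants of $\R$ by distinct words $g^i$.
It is the free algebra generated by the remaining words $g^i$.

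\begin{proposition}
\label{covers}
If every partial model on the algebra $\mathbb{T}$ has a cover, then $\R$ has
cut elimination. If $\R$ has cut elimination, then every finite partial model
has a cover.
\end{proposition}

\begin{proof}
A sequent with no cut free proof is refuted by a partial term model $M$. For
the symbols of $\R$, the algebra of all terms is free on countably infinitely
many generators, hence isomorphic to $\mathbb{T}$. So $M$ has a cover
$h:N\ra M$. As $h$ is surjective, the other function symbols of the language
can be interpreted in $N$ so that they commute with $h$. We interpret each
other predicate symbol $Q$ by the inverse image of $Q^-$. By induction on $A$,
using surjectivity for the quantifiers, we have for each assignment $\rho$ in
$N$
$$M\models A^-[h\circ\rho]\quad\Longrightarrow\quad N\models A[\rho]
\quad\Longrightarrow\quad M\models A^+[h\circ\rho]$$
So the sequent fails in $N$, and has no proof.

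Now let $M$ be a finite partial model. Take a new unary predicate symbol $U_a$
for each $a\in M$. Let $\Gamma$ consist of
\begin{itemize}
\item $\fa x\,\bigvee_aU_a(x)$, the propositions $\ex x\,U_a(x)$, and
$\fa x\,\neg(U_a(x)\wedge U_b(x))$ for $a\neq b$,
\item $\fa x\,(U_a(x)\Ra U_{f(a)}(f(x)))$ for $f\in F$, and $U_a(c)$ when the
constant $c$ denotes $a$,
\item $\fa x\,(U_a(x)\Ra P(x))$ when $P$ is true of $a$, and
$\fa x\,(U_a(x)\Ra\neg P(x))$ when it is false of $a$,
\item the true letters and the negations of the false ones.
\end{itemize}
If both $U_a^-$ and $U_a^+$ denote $\{a\}$, then $M$ satisfies $\Gamma^-$. By
proposition \ref{semantics}, $\Gamma\vdash\bot$ has no cut free proof. If $\R$
has cut elimination, it has no proof, so $\T(\R)\cup\Gamma$ has a model $N$.
Mapping the elements of $U_a$ to $a$ makes $N$ a cover of $M$.
\qed
\end{proof}

To close the gap between these two conditions, we use two theorems of Rabin
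on the monadic second-order logic of the tree $(F\cup\{g\})^*$ with its
successor functions. The truth of a sentence is decidable \cite{Rabin69}.
Moreover, a satisfiable formula with free set variables is satisfied by sets
for which the labeled tree has only finitely many distinct subtrees
\cite{Rabin72}. Tree automata and regular trees have been put to a related use
in deciding conservative extensions \cite{Jung}.

\begin{proposition}
\label{definable}
Fix the values of the split letters. From $\R$, we can compute a monadic
second-order formula, with the sets $P^-$ and $P^+$ as free variables, that
holds of a partial model on $\mathbb{T}$ if and only if it has a cover.
\end{proposition}

\begin{proof}
Let $d$ bound the depth of the terms of $\R$. The {\em type} of an element $n$
of a structure is the set of the atoms $P(t)$ that it satisfies, where $t$ is
a term of depth at most $d$ built from $F$ and a fixed variable. Let $m$ be
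the number of possible types. For $t_1,\ldots,t_m\in\mathbb{T}$, consider the
algebra
$$D(t_1,\ldots,t_m)=(\mathbb{T}\times\{0\})\cup
\bigcup_{i=1}^m(t_iF^*\times\{i\})$$
where $f(u,i)=(uf,i)$ and the constants are interpreted in the layer $0$. We
claim that, if a partial model on $\mathbb{T}$ has a cover
$h:N\ra\mathbb{T}$, then it has one on such an algebra, with the first
projection as surjection.

Choose $n_1,\ldots,n_m\in N$, possibly with repetitions, that represent all
the types realized in $N$. Set $t_i=h(n_i)$ and $D=D(t_1,\ldots,t_m)$. The
algebra $D$ is freely generated by the generators of its layer $0$ and the
elements $(t_i,i)$. Map each generator $(u,0)$ to an element of $h^{-1}(u)$,
and $(t_i,i)$ to $n_i$. We get a homomorphism $j:D\ra N$ such that $h\circ j$
is the first projection. Interpret the predicate symbols in $D$ by inverse
image under $j$.

The structures $D$ and $N$ satisfy the same closed atoms and realize the same
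types. Let $A$ be a proposition whose terms have depth at most $d$. Then $A$
has the same value in $D$ and in $N$, under any two assignments that give each
variable the same type. This is proved by induction on $A$. It holds for atoms
because they contain at most one variable, and it passes through quantifiers
because the same types are realized. Hence $D$ is a model of $\T(\R)$, which
proves the claim.

The existence of such a cover is expressible. We quantify over the nodes
$t_1,\ldots,t_m$ and over one set for each unary predicate symbol and each
layer, and we take a disjunction over the values of the letters. The sets
$\mathbb{T}$ and $t_iF^*$ are definable. The conditions relating $P$ to $P^-$
and $P^+$ are inclusions. In the axioms of $\T(\R)$, a quantifier over $D$
becomes a finite conjunction or disjunction of quantifiers over the layers.
\qed
\end{proof}

\begin{theorem}
\label{monadic}
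In classical logic, a finite monadic system of proposition rules has cut
elimination if and only if all its finite partial models have a cover. This
property is decidable.
\end{theorem}

\begin{proof}
Being a partial model on $\mathbb{T}$ is expressible in monadic second-order
logic, and the split letters have finitely many possible values. So, by
proposition \ref{definable} and Rabin's first theorem, we can decide whether
some partial model on $\mathbb{T}$ has no cover. If there is none, then by
proposition \ref{covers} the system has cut elimination and its finite partial
models have covers.

If there is one, then by Rabin's second theorem there is one, $M$, whose
labeled tree has finitely many distinct subtrees. Identify two elements of
$\mathbb{T}$ when the subtrees at these nodes are equal. This is a congruence
of finite index, which respects the sets $P^-$ and $P^+$. Let
$\pi:M\ra M_0$ be the quotient map. A surjective homomorphism that preserves
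and reflects the predicates preserves and reflects all propositions, as we
have no equality. So $M_0$ is a finite partial model.

Assume that $M_0$ has a cover $h:N\ra M_0$. Consider the algebra
$$N'=\{(u,n)\in M\times N\mid\pi(u)=h(n)\}$$
with the predicates read on the second component. The projection to $N$ is
surjective, because $\pi$ is. Hence $N'$ is a model of $\T(\R)$. The
projection to $M$ is surjective, because $h$ is, and it makes $N'$ a cover of
$M$. This is a contradiction. So $M_0$ has no cover and, by proposition
\ref{covers}, the system does not have cut elimination.
\qed
\end{proof}

\section{Undecidability}

A {\em two-counter machine} has states $0,\ldots,e$ and starts in state $0$
with both counters at zero. At each step, its state and the two tests for zero
determine a new state and an increment, $-1$, $0$ or $1$, for one of the
counters. A null counter is never decremented. Whether such a machine reaches
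the state $e$ is undecidable \cite{Minsky}.

\begin{proposition}
\label{binary}
Classical cut elimination is undecidable for the systems of quantifier free
proposition rules whose predicate and function symbols have arities at most
$2$ and $1$ respectively. The same holds with the bounds $1$ and $2$.
\end{proposition}

\begin{proof}
Represent a configuration by an atom $Q_i(S^{m_1}(0),S^{m_2}(0))$. The system
$\R_0$ has the rule $Q_e(x,x')\ra\top$. For $i\neq e$, $u\in\{0,S(x)\}$ and
$u'\in\{0,S(x')\}$, it has a rule that rewrites $Q_i(u,u')$ to the next
configuration. Each atom has at most one one-step reduct, which is an atom or
$\top$.

Given a partial term model, let an atom hold if it reduces, in zero or more
steps, to $\top$ or to a true atom. This is a completion, so $\R_0$ has cut
elimination. If the machine reaches $e$, then $Q_0(0,0)$ is provable.
Otherwise, this atom fails in the completion of the everywhere undefined
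valuation. We conclude with proposition \ref{curry}. For the second statement,
replace $Q_i(u,u')$ by $Q_i(f(u,u'))$.
\qed
\end{proof}

By theorem \ref{monadic}, a binary symbol is indispensable here. In
intuitionistic logic it is not, because the counters can be stored in the
truth values instead of the terms. We use propositions from the
Rieger--Nishimura lattice \cite{Nishimura}, and prove the few facts we need
about them. Let $q$ be a letter and
$$N_0=\bot\qquad N_1=q\qquad N_{i+2}=N_{i+1}\vee(N_{i+1}\Ra N_i)$$
We represent a natural number $a$ by the pair $(N_{2a},N_{2a+1})$, and
$\infty$ by the pair $(\top,\top)$, up to intuitionistic equivalence. For
$a,b\in\mathbb{N}\cup\{\infty\}$, let $a\rightsquigarrow b$ be $\infty$ if
$a\leq b$, and $b$ otherwise.

\begin{proposition}
\label{ladder}
The operations $\min$, $\max$, $\rightsquigarrow$ and $a\mapsto a+1$ are
computed on these pairs by fixed combinations of connectives. Moreover, there
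is a Kripke model with a least world in which this world forces no $N_i$.
\end{proposition}

\begin{proof}
Each $N_i$ implies $N_{i+1}$. The proposition $N_{i+2}\Ra N_i$ is equivalent
to $(N_{i+1}\Ra N_i)\wedge((N_{i+1}\Ra N_i)\Ra N_i)$, hence to $N_i$. So
$N_j\Ra N_i$ is equivalent to $\top$ if $j\leq i$, and to $N_i$ if
$j\geq i+2$. Therefore $\wedge$, $\vee$ and $\Ra$, applied componentwise,
compute $\min$, $\max$ and $\rightsquigarrow$. The successor is computed by
applying twice the map $(A,B)\mapsto(B,\,B\vee(B\Ra A))$.

Take worlds $w_0,w_1,\ldots$, with $w_j$ strictly above $w_i$ when
$j\leq i-2$, and let $q$ hold at $w_0$ only. By induction,
$|N_i|=\{w_j\mid j<i\}$. Indeed, $N_{i+1}\Ra N_i$ then holds at $w_j$ exactly
when $j<i$ or $j=i+1$. As each $N_i$ fails somewhere, a world added below all
the others forces none of them.
\qed
\end{proof}

No subtraction is available. We get around this by letting all the values
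drift upward, and by using as the Boolean ``false'' a value that drifts with
them.

\begin{theorem}
\label{undecidable}
Intuitionistic cut elimination is undecidable for finite monadic systems of
quantifier free proposition rules, even with one constant and one unary
function symbol.
\end{theorem}

\begin{proof}
Take a two-counter machine. If at time $n$ it is in state $i$, with counters
$m_1$ and $m_2$, we describe it by registers $a,b,c,d_0,\ldots,d_e$ with the
values
$$a=n\qquad b=n+m_1\qquad c=n+m_1+m_2\qquad d_i=\infty\qquad
d_j=b\quad(j\neq i)$$
We first show that the values at time $n+1$ are given by fixed expressions in
those at time $n$, built from $\infty$ and the operations of proposition
\ref{ladder}.

Read $\infty$ as true and $b$ as false. On these two values, $\min$ is
conjunction and $z\mapsto(z\rightsquigarrow b)$ is negation. The register
$d_i$ says whether the state is $i$. The expression
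$\max(b\rightsquigarrow a,\,b)$ says whether $m_1=0$, and
$c\rightsquigarrow b$ says whether $m_2=0$. Hence, for each of the finitely
many cases $\sigma$ of the transition table, there is an expression
$\tau_\sigma$ whose value is $\infty$ if $\sigma$ is the current case, and $b$
otherwise.

The next value of $a$ is $a+1$. Consider any other register. In the case
$\sigma$, its next value is given by an expression $u_\sigma$ among
$$\infty,\quad b,\quad b+1,\quad b+2,\quad c,\quad c+1,\quad c+2$$
All these values are at least $b$. So the next value of this register is
always $\max_\sigma\min(\tau_\sigma,u_\sigma)$.

For each register, take two unary predicate symbols, one for each component of
the pair that represents it. For each such symbol $X$, take two rules
$$X(0)\ra I_X\qquad\qquad X(S(x))\ra A_X(x)$$
Here $I_X\in\{\bot,q,\top\}$ is the initial value of this component. The
proposition $A_X(x)$ is the combination of the atoms $X'(x)$ that computes its
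next value, as given by proposition \ref{ladder}. Let $H$ be the first symbol
of the register $d_e$. The system $\R_0$ consists of these rules and of
$$Z(x)\ra H(x)\vee Z(S(x))$$

{\em The system $\R_0$ is completable.} Take a partial term model. Give the
value $|\alpha^-|$ to each atom $\alpha$ to which no rule applies. Define the
values of the other atoms $X(t)$ from their rules, by induction on $t$. By
monotonicity, at each step $\alpha\ra^1A$ of this induction we have
$$|\alpha^-|\subseteq|A^-|\subseteq|A|\subseteq|A^+|\subseteq|\alpha^+|$$
Now consider the families $(z_t)$ of upward closed sets, indexed by terms,
such that $|Z^-(t)|\subseteq z_t\subseteq|Z^+(t)|$. They form a complete
lattice. By the same inclusions, the monotone map
$(z_t)\mapsto(|H(t)|\cup z_{S(t)})$ sends this lattice to itself. A fixed
point of it provides the values of the atoms $Z(t)$.

{\em The atom $Z(0)$ is provable modulo $\R_0$ if and only if the machine
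reaches $e$.} By induction on $n$, the atoms $X(S^n(0))$ are equivalent in
$\T(\R_0)$ to the components of the registers at time $n$. So $H(S^n(0))$ is
equivalent to $\top$ if the state at time $n$ is $e$, and to some $N_i$
otherwise. If the machine reaches $e$, then $Z(0)$ is therefore provable. If
it does not, take the Kripke model of proposition \ref{ladder}, with the
numerals as individuals. Interpret the symbols $X$ according to their rules,
and let each $Z(S^n(0))$ hold at all worlds but the least one. The least world
forces no $H(S^n(0))$. So this is a model of $\T(\R_0)$, in which $Z(0)$
fails.

By propositions \ref{completion} and \ref{curry}, the system
$\R_0\cup\{y\ra(y\Ra Z(0))\}$ has cut elimination if and only if the machine
reaches $e$.
\qed
\end{proof}

All the entries of the table can now be filled in.

\begin{theorem}[Main theorem]
\label{main}
Consider the finite systems of proposition rules whose predicate symbols have
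arity at most $k$ and whose function symbols have arity at most $l$. Cut
elimination is decidable
\begin{itemize}
\item in classical logic, for arbitrary rules, if and only if $k=0$ or
$k,l\leq1$,
\item in classical logic, for quantifier free rules, if and only if $k=0$ or
$l=0$ or $k,l\leq1$,
\item in intuitionistic logic, for arbitrary rules, if and only if $k=0$,
\item in intuitionistic logic, for quantifier free rules, if and only if $k=0$
or $l=0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $k=0$, the quantifiers of the rules are vacuous. Erasing them changes
neither $\T(\R)$ nor $\Pa(\R)$, up to equivalence. So propositions
\ref{semantics} and \ref{complexity} give decidability. The other decidable
cases are proposition \ref{functionfree} and theorem \ref{monadic}.

Provability is undecidable for classical logic with binary predicate symbols
\cite{BGG}, and for intuitionistic logic with unary ones \cite{MMO}, in both
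cases without function symbols. By proposition \ref{curry} with $\R_0$ empty,
cut elimination for arbitrary rules is thus undecidable when $k\geq2$ in
classical logic, and when $k\geq1$ in intuitionistic logic. Each remaining
class contains one of those of proposition \ref{binary} or theorem
\ref{undecidable}.
\qed
\end{proof}

\section*{Conclusion}

The decidability of confluence for finite ground systems survives when rules
on propositions are added and confluence is replaced by cut elimination. The
term rules contribute only a polynomial time computation, and the complexity
is then fixed by the logic.

For proposition rules with variables, theorem \ref{main} draws the border of
decidability in terms of arities and quantifiers. The two logics part on the
monadic systems. In classical logic, their failures of cut elimination have
finite witnesses. In intuitionistic logic, the truth values alone can hold the
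memory of a machine.

We have not determined the exact complexity of the decidable classes with
variables. Our results concern the redundancy of the cut rule only, and not
the termination of a proof reduction algorithm, which is a stronger property
\cite{Dowek,Hermant}.

\end{document}
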